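# On the Minimax Cost of Warm-Started Hyperparameter Optimization under Lattice Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Warm-started hyperparameter optimization (HPO) uses solved source tasks to tune a new target task with few evaluations. We ask how few are needed for a given library of sources, in the worst case over the targets that the library allows. We answer this whenever the allowed losses form a *lattice*: a compact class of $[0,1]$-valued functions closed under pointwise minimum and maximum. This covers the max–min notion of task similarity proposed by Ram (2022) for Lipschitz losses. With exact evaluations, the answer is the size $\Pi(\eta)$ of certain pruned search spaces. Every deterministic scheme that finds and reports an $\eta$-optimal loss needs $\Pi(\eta)$ evaluations, and a search among these spaces achieves gap $2\eta$ with $(\sqrt{\Pi(\eta)}+\sqrt{\log_2\lceil 1/\eta\rceil})^2$ evaluations. With Gaussian noise and multiple fidelities, a covering linear program gives the minimax cost up to logarithmic factors and a small additive loss in the gap. Finally, on a finite search space, a near-optimal scheme for an unknown lattice can be learned from $\tilde O(\Pi(\eta)/\eta)$ fully evaluated i.i.d. source tasks.

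## 1 Introduction

Each evaluation of a hyperparameter (HP) configuration requires training a model, so it is common to reuse earlier tuning runs. Two families of methods do this. *Pruning* methods restrict the new search to HPs that look promising on the source tasks. *Transfer surrogate* methods combine models of the source losses and use the combination to decide what to evaluate next.

Ram (2022) bounded the optimality gap of both families. Let $W_t(\theta)$ be a Wasserstein distance between the target and source $t$ at HP $\theta$. The bounds for pruning involve $\min_t\max_\theta W_t(\theta)$. With ideal adaptive weights, the bounds for surrogates involve the smaller quantity $\max_\theta\min_t W_t(\theta)$, which lets the most similar source change with the HP. That work proposes the max–min quantity as the best achievable bound, and concludes that surrogates have an advantage. It also cautions that this compares upper bounds whose tightness is unknown. Noisy losses, multiple fidelities and meta-features are left open.

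**Motivation and contributions.** To compare schemes, we need to know what the best scheme can guarantee for the library at hand. Our starting point is that max–min similarity is preserved when we take the pointwise minimum or maximum of two targets. For every compact model of bounded losses with this lattice property, we prove the following worst-case results.

- **Exact evaluations.** A *pruning number* $\Pi(\eta)$ is a lower bound on the shots of every deterministic scheme with gap $\eta$. Pruning attains gap $2\eta$ with $(1+o(1))\Pi(\eta)$ shots when $\Pi(\eta)\gg\log(1/\eta)$ (Theorem 4.1). A fractional version governs randomized schemes (Theorem 4.2). So under max–min similarity, no use of surrogates is substantially better than pruning, for any library.
- **Noise and fidelities.** For arbitrary evaluation costs and Gaussian noise levels, a covering linear program determines the cost of finding a near-optimal HP and reporting its loss. The bounds match up to logarithmic factors and an additive $\varepsilon$ in the gap (Theorem 5.1).
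- **Unknown models.** On a finite HP space, suppose the tasks are i.i.d. from an unknown lattice that admits a $k$-shot scheme. Then $\tilde O(k/\eta)$ exact source loss tables suffice to learn a near-optimal scheme (Theorem 6.1). Without the lattice property, $2^{\Omega(k)}$ can be necessary.

**Outline.** We review earlier work in §2 and introduce lattice models in §3. The three results appear in §4, §5 and §6. Limitations follow in §7 and conclusions in §8. All proofs are in the appendices.

## 2 Related Work

Pruned spaces (Perrone et al., 2019), greedy portfolios (Feurer et al., 2022) and transfer surrogates (Wistuba et al., 2018) are standard warm-starting tools. Balcan et al. (2021) prove generalization bounds for learned portfolios. Wegel et al. (2026) prune along the Pareto front of the sources and study the number of target samples needed. These works do not compare pruning with the best adaptive sequence of evaluations.

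The closest classical result is that of Sukharev (1971): on the full Lipschitz class, a fixed covering is minimax optimal among sequential methods. Adaptivity is also known to be of little use on convex symmetric classes (Novak, 1988). The full Lipschitz class is a lattice, but lattice models are generally neither convex nor symmetric. On them, a fixed design can need $\Omega(1/\eta)$ times as many points as the pruning number (Proposition 4.1).

For general classes, the haystack dimension (Amin et al., 2011) leaves a gap that grows with the log-size of the class. Hanneke and Yang (2023) settle the noiseless case with binary values. Under arbitrary noise, Hanneke and Wang (2024) characterize learnability by a maximin volume $V$, and show that the complexity can lie anywhere between roughly $\log(1/V)$ and $1/V$. Brukhim et al. (2025) prove that near-optimal search is computationally hard in general, and leave open how the complexity depends on the noise variance. For lattices, we determine this dependence up to logarithmic factors.

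Multi-fidelity lower bounds are known for particular structures (Fiegel et al., 2020; de Montbrun and Gerchinovitz, 2024; Poiani et al., 2024). The last two are instance-dependent, while ours is minimax and covers every lattice.

Several of our tools are borrowed. Gao et al. (1991) find the maximum of $w$ numbers in $[n]$ with $O(w+\log n)$ unary tests, which corresponds to Lemma 4.1 for disjoint paths. Our proof for forests uses an exponential potential in the manner of Littlestone and Warmuth (1994). In §5 we use the change-of-measure method (Graves and Lai, 1997; Kaufmann et al., 2016), and we spread effort over dyadic signal strengths as in Jamieson et al. (2016). The counting step in §6 is the Occam argument of Blumer et al. (1987).

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $f\wedge g$ and $f\vee g$ for the pointwise minimum and maximum. Throughout, $\eta,\varepsilon,\delta\in(0,1)$.

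**Tasks and models.** Let $X$ be a compact metric space, possibly finite, and let $\Theta\subseteq X$ be a nonempty closed set of HPs. Except in §5, we take $X=\Theta$. A task is a continuous loss function $f:X\to[0,1]$, with optimal value $f^\star=\min_\Theta f$. A *model* $\mathcal F$ is the set of target losses that are consistent with what we know from the sources.

*Assumption 3.1 (lattice model).* $\mathcal F$ is nonempty and compact in the supremum norm, and $f\wedge g,\ f\vee g\in\mathcal F$ whenever $f,g\in\mathcal F$.

Any collection of constraints of the forms
$$f(x)\in A(x),\qquad\qquad f(x)\le\psi_{x,x'}(f(x')) \tag{1}$$
is preserved by $\wedge$, $\vee$ and uniform limits, provided each $A(x)$ is closed and each $\psi_{x,x'}$ is nondecreasing and right-continuous. The second form includes Lipschitz bounds and rules such as "$x$ is never worse than $x'$". If the constraints are feasible and include a Lipschitz bound, or $X$ is finite, they define a lattice model. See Topkis (1976) for the structure of sublattices of products.

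**The max–min model.** Following Ram (2022), let $P_\theta(D)$ be the joint law of the label and the prediction at HP $\theta$ on data distribution $D$. Labels and predictions lie in a compact subset of $\mathbb R$. The loss of $\theta$ is $\mathbb E_{P_\theta(D)}\ell$ for a Lipschitz function $\ell$ with values in $[0,1]$. Given sources $D_1,\dots,D_T$, put $W_t(\theta)=W_1(P_\theta(D),P_\theta(D_t))$, where $W_1$ is the usual 1-Wasserstein distance.

Fix the law of the target's labels. Assume that the target loss is $\gamma$-Lipschitz and that
$$\max_{\theta\in\Theta}\min_{t\in[T]}W_t(\theta)\le\rho. \tag{2}$$
Condition (2) restricts each law $P_\theta(D)$ separately to a compact set. Let $A(\theta)$ be the set of expected losses of the laws in that set. Then the losses allowed by these assumptions are exactly
$$\mathcal F_\rho=\{f:\ f\text{ is }\gamma\text{-Lipschitz and }f(\theta)\in A(\theta)\text{ for all }\theta\}.$$
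This is a lattice model whenever it is nonempty. The same holds if (2) is replaced by $\max_\theta\sum_t\alpha_t(\theta)W_t(\theta)\le\rho$ with prescribed nonnegative weights.

**Schemes.** A scheme knows $\mathcal F$ and learns about the target only through adaptively chosen evaluations, or *shots*. It returns an HP $\hat\theta$ and a reported loss $v$. It has *gap* $\eta$ on $f$ if
$$f(\hat\theta)\le v\le f^\star+\eta. \tag{3}$$
With exact evaluations, reporting $v$ costs at most one extra shot, and costs nothing if $\hat\theta$ has been evaluated. We place no other restriction on schemes. In particular, they may use surrogates with fixed, adaptive or learned weights.

**Baselines and witnesses.** A lattice model has a greatest element $\bar f$. Let $\bar b=\bar f^\star$, attained at $\bar\theta$. Our results rest on the next lemma.

**Lemma 3.1.** *Under Assumption 3.1, for each $b\le\bar b$ the set $\{f\in\mathcal F:f^\star\ge b\}$ has a least element $G_b$. Moreover, there is a Borel map $\omega_b:X\to\Theta$ such that, for all $f\in\mathcal F$ and $x\in X$,*
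$$f(x)<G_b(x)\quad\Longrightarrow\quad f(\omega_b(x))\le b. \tag{4}$$

*Remark.* The baseline $G_b$ is the lowest target on which no HP beats level $b$. By (4), an observation below the baseline points to a good HP that can be named in advance. An observation on or above the baseline is, as the proofs show, one that an adversary can make uninformative. This is why adaptivity helps so little.

## 4 Pruned Search Spaces

In this section evaluations are exact. Let $k^\star(\eta)$ be the least $k\ge1$ such that some deterministic $k$-shot scheme has gap $\eta$ on every $f\in\mathcal F$.

**Definition 4.1.** A nonempty set $P\subseteq\Theta$ is a *pruned space for level $c$* if every $f\in\mathcal F$ with $f^\star\le c$ satisfies $\min_Pf\le c+\eta$. The *pruning number* $\Pi(\eta)$ is the least $k$ such that every level $c\ge0$ has a pruned space $P_c$ with at most $k$ HPs.

The pruning number is finite because $\mathcal F$ is equicontinuous.

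**Theorem 4.1.** *Under Assumption 3.1,*

*(a)* $k^\star(\eta)\ge\Pi(\eta)$;

*(b)* $k^\star(2\eta)\le\Big(\sqrt{\Pi(\eta)}+\sqrt{\log_2\lceil1/\eta\rceil}\Big)^2$;

*(c)* $k^\star(\eta+\varepsilon)\le\Pi(\eta)\lceil\log_2(1/\varepsilon)\rceil$.

*The schemes in (b) and (c) evaluate only HPs from the pruned spaces, and choose them using only threshold comparisons.*

The lower bound extracts pruned spaces from the run of an arbitrary scheme on a baseline. For (b), we link the pruned spaces of consecutive levels into a forest and search it. A *layered forest* has layers $1,\dots,n$, and each node below layer $n$ has one parent in the next layer up.

**Lemma 4.1 (forest search).** *Consider a layered forest with $n\ge2$ layers of at most $w$ nodes each. Some nodes are marked, and a query reveals whether a node is marked. There is a strategy that always makes at most $(\sqrt w+\sqrt{\log_2n})^2$ queries. If some node is marked and every parent of a marked node is marked, it queries a marked node of the lowest layer containing one.*

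**Randomized schemes.** Let $k^\star_\delta(\eta)$ be the least $k\ge1$ such that some randomized $k$-shot scheme has gap $\eta$ with probability at least $1-\delta$ on each $f\in\mathcal F$. With $\mu$ ranging over finite Borel measures on $\Theta$, define
$$\Pi^{\rm fr}(\eta)=\sup_{c\ge0}\ \inf\big\{\mu(\Theta):\ \mu\{f\le c+\eta\}\ge1\text{ for all }f\in\mathcal F\text{ with }f^\star\le c\big\}.$$
We have $1\le\Pi^{\rm fr}(\eta)\le\Pi(\eta)$.

**Theorem 4.2.** *Under Assumption 3.1,*
$$k^\star_{1/4}(\eta)\ge\tfrac12\Pi^{\rm fr}(\eta),\qquad k^\star_\delta(2\eta)=O\big(\Pi^{\rm fr}(\eta)\log(3/\delta)+\log\lceil1/\eta\rceil\big),$$
*where the implied constant is absolute.*

**Pruning versus surrogates.** Applying Theorem 4.1 to $\mathcal F_\rho$ settles the worst-case comparison under max–min similarity.

**Corollary 4.1.** *Fix any library and any $\gamma,\rho$ with $\mathcal F_\rho\ne\emptyset$. Suppose some deterministic $k$-shot scheme has gap $\eta$ on all of $\mathcal F_\rho$. Then forest search has gap $2\eta$ with $(\sqrt k+\sqrt{\log_2\lceil1/\eta\rceil})^2$ shots. A single fixed portfolio of at most $k\lceil1/\eta\rceil$ HPs also has gap $2\eta$.*

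*Remark.* The max–min quantity alone does not bound the gap. Split $[0,1]^h$ into $M^h$ equal cubes with centers $z_i$, where $M\ge\gamma$, and let $\varphi_i(\theta)=\gamma(\frac1{2M}-\|\theta-z_i\|)_+$. Take two sources with losses $\frac12$ and $\frac12-\max_i\varphi_i$, realized with label $0$, absolute loss and deterministic predictions. Each target $\frac12-\varphi_i$ satisfies (2) with $\rho=0$. For $\eta<\gamma/(2M)$ their $\eta$-optimal sets are disjoint, so $k^\star(\eta)\ge M^h$. This is the order of cost of a cold start.

**Unknown similarity and meta-features.** The next corollary removes the need to know $\rho$, which may range over any finite set of candidates.

**Corollary 4.2.** *Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_r$ be lattice models and let $k,J\ge1$ be integers. There is one scheme with $O(J(k+J))$ shots that has the following property for all $i$ and $\eta$. If $\mathcal F_i$ admits a deterministic $k$-shot scheme with gap $\eta$, then this scheme has gap $\max\{4\eta,2^{1-J}\}$ on $\mathcal F_i$.*

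We can also bound what meta-features are worth.

**Corollary 4.3.** *Under Assumption 3.1, suppose a deterministic scheme first receives $B$ bits computed from the target. For any choice of these bits, gap $\eta$ requires at least $2^{-B}\Pi(\eta)-1$ shots. For a suitable choice, $\lceil2^{-B}\Pi(\eta)\lceil1/\eta\rceil\rceil$ shots give gap $2\eta$.*

**Tightness.** The logarithms in Theorem 4.1 cannot be removed, and both closure properties are needed.

**Proposition 4.1.** *Let $k,d\ge1$ be integers.*

*(a) For $\eta\le1/6$ and $m=\lfloor1/(3\eta)\rfloor-1$, there is a lattice model with $\Pi(\eta)\le k$ and $k^\star(2\eta)\ge\log_2(km)$. Every fixed portfolio with gap $2\eta$ on it has at least $km$ HPs.*

*(b) For $\eta=1/4$ and $\varepsilon=2^{-d-3}$, there is a lattice model with $\Pi(\eta)\le k$ and $k^\star(\eta+\varepsilon)\ge kd$.*

*(c) There are finite models closed under $\vee$ alone, and under $\wedge$ alone, that can be optimized exactly with $d+1$ shots but have $\Pi(\eta)\ge2^d$ for all $\eta<1/2$.*

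## 5 Noisy and Multi-Fidelity Evaluations

We now let $X$ be larger than $\Theta$ and fix a nonempty closed set $Q\subseteq X$ of *probes*. Probing $x\in Q$ costs $\lambda(x)\ge1$ and returns $f(x)+\sigma(x)\xi$, where $\xi$ is a fresh standard Gaussian. The functions $\lambda$ and $\sigma\ge0$ are Borel and known.

For example, $X$ may consist of pairs $(\theta,z)$, where $z$ is one of finitely many fidelities and $\Theta$ is identified with the highest one. Bounds on the bias of each fidelity and monotone learning curves have the form (1). So does a bounded error that persists across repeated evaluations, such as that of a fixed validation set.

Let $C_\delta(\eta)$ be the infimum of the worst-case expected cost, over schemes that satisfy (3) with probability at least $1-\delta$ on each $f\in\mathcal F$. Define the *signal* of $f$ at probe $x$ by
$$s_{b,f}(x)=\min\Big\{1,\ \frac{(G_b(x)-f(x))_+}{\sigma(x)}\Big\}.$$
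When $\sigma(x)=0$, this is read as the indicator of $f(x)<G_b(x)$. With $\nu$ ranging over finite Borel measures on $Q$, let
$$\kappa(\eta)=\sup_{0\le b\le\bar b}\ \inf\Big\{\int\lambda\,d\nu:\ \int s_{b,f}^2\,d\nu\ge1\text{ for all }f\in\mathcal F\text{ with }f^\star<b-\eta\Big\}. \tag{5}$$

**Theorem 5.1.** *Under Assumption 3.1,*
$$C_{1/4}(\eta)\ge\kappa(\eta)/4.$$
*If $\kappa(\eta)<\infty$, then with $K=\kappa(\eta)+2$ and $R=\lceil\log_2(1/\varepsilon)\rceil$,*
$$C_\delta(\eta+\varepsilon)=O\big(KR\,\log K\,\log^2(KR/\delta)\big),$$
*where the implied constant is absolute.*

The dimension, the number of sources and the number of fidelities enter only through $\kappa$. A solution $\nu$ of (5) says how to divide the budget among HPs and fidelities. For tabular models it can be computed efficiently.

**Proposition 5.1.** *Suppose $X$ is finite, losses take values in a finite grid, and $\mathcal F$ is given by an explicit list of constraints (1). Then $\Pi^{\rm fr}(\eta)$ and $\kappa(\eta)$ are each the largest value of polynomially many linear programs of polynomial size, which can be constructed in polynomial time.*

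## 6 Learning the Scheme from Source Tasks

So far the model has been known. We now assume only that one exists. Evaluations are exact, $|\Theta|=N$ is finite, and we have the complete loss tables $f_1,\dots,f_T$ of the sources. Let $n=\lceil1/\eta\rceil$.

Say that $\theta'$ *covers* $\theta$ *at level $j$* if every source with $f_t(\theta)\le j\eta$ has $f_t(\theta')\le(j+1)\eta$. Each HP covers itself. The learner has three steps.

1. For each $j\in[n]$, let layer $j$ be a set of HPs that covers all of $\Theta$ at level $j$. Choose either a smallest such set or the greedy one.
2. Give each HP in layer $j<n$ a parent in layer $j+1$ that covers it at level $j+1$.
3. On the target $f$, run forest search, calling $\theta$ in layer $j$ marked if $f(\theta)\le(j+1)\eta$. Return the best evaluated HP and its loss.

**Theorem 6.1.** *Let the sources and the target be i.i.d. from a distribution concentrated on an unknown lattice model with $k^\star(\eta)\le k$. Put $w=k$ if smallest covers are used, and $w=\lfloor k(1+\ln N)\rfloor$ for the polynomial-time greedy version. The learned scheme uses at most $(\sqrt w+\sqrt{\log_2n})^2$ shots. If*
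$$T\ge\frac{2nw\ln(N+1)+\ln(1/\delta)}{\delta},$$
*it has gap $2\eta$ with probability at least $1-2\delta$ over the sources and the target.*

The learner needs no Lipschitz constant, no similarity measure and no knowledge of $k$. Outside lattices, nothing comparable holds.

**Proposition 6.1.** *Let $d\ge1$ and $N=d+2^{d+2}$. For every learner there is a family of tasks on $N$ HPs, solvable exactly with $d+1$ shots, with the following property. Given $T\le2^{d-1}$ sources drawn uniformly from the family and $2^d$ shots on a uniformly drawn target, the learner returns an HP that is at least $1/2$-suboptimal with probability at least $1/4$.*

## 7 Limitations and Broader Impact Statement

**Limitations.** Our lower bounds are worst-case over the targets in a model. Surrogates can still do better on a particular target, on average over tasks, or under assumptions that do not define lattices. Such assumptions include convexity, Gaussian process priors and min–max similarity. For instance, the $2^d$ tasks in Appendix B.5(c) form a library for which zero min–max distance needs $d+1$ shots, while zero max–min distance needs $2^d$.

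Our upper and lower bounds hold at different gaps, and $\Pi(2\eta)$ can be much smaller than $\Pi(\eta)$. We do not know the optimal logarithmic factors in Theorem 5.1. Its lower bound uses the requirement to report $v$, and its noise is Gaussian and independent across probes. Theorem 6.1 assumes complete and exact source tables.

**Broader impact.** This work is theoretical. Its lower bounds may help users decide whether a tuning budget can support a desired guarantee before they spend it.

## 8 Conclusion and Future Work

For lattice models, including max–min similarity with any library, the worst-case cost of warm-started HPO reduces to a covering problem. With exact evaluations, a search among pruned spaces is nearly optimal and can be learned from source tasks. With Gaussian noise and fidelities, a covering program still gives the cost up to logarithmic factors. Natural next steps are to sharpen those factors and to treat unions of lattices, where the scheme must also discover which sources are relevant.

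## References

Amin, K., Kearns, M., and Syed, U. (2011). Bandits, query learning, and the haystack dimension. *COLT*.

Balcan, M.-F., Sandholm, T., and Vitercik, E. (2021). Generalization in portfolio-based algorithm selection. *AAAI*.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1987). Occam's razor. *Information Processing Letters*, 24.

Brukhim, N., Pacchiano, A., Dudík, M., and Schapire, R. (2025). On the hardness of bandit learning. *COLT*.

Chvátal, V. (1979). A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4.

de Montbrun, É. and Gerchinovitz, S. (2024). Certified multi-fidelity zeroth-order optimization. *SIAM/ASA Journal on Uncertainty Quantification*, 12.

Feurer, M., Eggensperger, K., Falkner, S., Lindauer, M., and Hutter, F. (2022). Auto-sklearn 2.0: Hands-free AutoML via meta-learning. *JMLR*, 23.

Fiegel, C., Gabillon, V., and Valko, M. (2020). Adaptive multi-fidelity optimization with fast learning rates. *AISTATS*.

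Gao, F., Guibas, L., Kirkpatrick, D., Laaser, W., and Saxe, J. (1991). Finding extrema with unary predicates. Technical Report 90-39, University of British Columbia.

Graves, T. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35.

Hanneke, S. and Wang, K. (2024). A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597.

Hanneke, S. and Yang, L. (2023). Bandit learnability can be undecidable. *COLT*.

Jamieson, K., Haas, D., and Recht, B. (2016). The power of adaptivity in identifying statistical alternatives. *NeurIPS*.

Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17.

Kuratowski, K. and Ryll-Nardzewski, C. (1965). A general theorem on selectors. *Bulletin de l'Académie Polonaise des Sciences*, 13.

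Littlestone, N. and Warmuth, M. (1994). The weighted majority algorithm. *Information and Computation*, 108.

Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.

Perrone, V., Shen, H., Seeger, M., Archambeau, C., and Jenatton, R. (2019). Learning search spaces for Bayesian optimization: Another view of hyperparameter transfer learning. *NeurIPS*.

Poiani, R., Degenne, R., Kaufmann, E., Metelli, A. M., and Restelli, M. (2024). Optimal multi-fidelity best-arm identification. arXiv:2406.03033.

Ram, P. (2022). On the optimality gap of warm-started hyperparameter optimization. *AutoML Conference*.

Sukharev, A. G. (1971). Optimal strategies of the search for an extremum. *USSR Computational Mathematics and Mathematical Physics*, 11(4).

Topkis, D. (1976). The structure of sublattices of the product of $n$ lattices. *Pacific Journal of Mathematics*, 65.

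Wegel, T., Di Gennaro, F., So, G., and Yang, F. (2026). Hedging on the frontier: Learning new tasks with few samples. arXiv:2605.30997.

Wistuba, M., Schilling, N., and Schmidt-Thieme, L. (2018). Scalable Gaussian process-based transfer surrogates for hyperparameter optimization. *Machine Learning*, 107.

## A Technical results for §3

### A.1 Extreme elements

Every nonempty closed sublattice $\mathcal H\subseteq\mathcal F$ has a least and a greatest element. To see this, take a dense sequence $h_1,h_2,\dots$ in $\mathcal H$. The functions $h_1\wedge\dots\wedge h_i$ decrease with $i$, and by compactness a subsequence converges in $\mathcal H$. The limit lies below every $h_i$, hence below all of $\mathcal H$. The greatest element is obtained in the same way.

In particular, whenever $\{f\in\mathcal F:f(\theta)\le c\}$ is nonempty, it has a greatest element. We denote it by $U_{\theta,c}$.

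### A.2 Proof of Lemma 3.1

The set $\{f\in\mathcal F:f^\star\ge b\}$ is a closed sublattice containing $\bar f$, so $G_b$ exists.

Fix $x$, and let $f_1,\dots,f_m\in\mathcal F$ satisfy $f_i(x)<G_b(x)$. Their maximum $g$ belongs to $\mathcal F$ and has $g(x)<G_b(x)$. Since $G_b$ is least, $g^\star<b$. At a minimizer of $g$ on $\Theta$, all the $f_i$ are therefore below $b$.

So the closed sets $\{\theta\in\Theta:f(\theta)\le b\}$, indexed by the $f$ with $f(x)<G_b(x)$, have the finite intersection property. Their intersection $\Omega_x$ is nonempty by compactness. If there is no such $f$, we take $\Omega_x=\Theta$. Any choice of $\omega_b(x)\in\Omega_x$ satisfies (4).

Finally, the graph
$$\{(x,\theta):\theta\in\Omega_x\}=\bigcap_{f\in\mathcal F}\{(x,\theta):f(x)\ge G_b(x)\text{ or }f(\theta)\le b\}$$
is closed. A closed relation between compact metric spaces with nonempty sections has a Borel selection (Kuratowski and Ryll-Nardzewski, 1965). ∎

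## B Technical results for §4

### B.1 Proof of Lemma 4.1

All nodes start *live*. After the answer "marked" in layer $j$, delete all nodes in layers $j$ and above. After the answer "unmarked", delete the queried node and its descendants. Stop when no live node remains. Under these rules, every live node has live ancestors in all higher layers up to the highest nonempty one.

Fix $u\in(0,1)$. Give a layer with $l\ge1$ live nodes the weight $(1-u)^{1-l}$, and an empty layer the weight $0$. Let $\Phi$ be the total weight. Let $j$ be the largest index such that layers $j$ and above weigh at least $u\Phi/(1+u)$. Then layer $j$ is nonempty, and layers $j$ and below weigh more than $\Phi/(1+u)$.

Take a live node in the lowest nonempty layer and query its ancestor in layer $j$, which may be the node itself.

- If the answer is "marked", weight at least $u\Phi/(1+u)$ is deleted.
- Otherwise, each nonempty layer up to $j$ loses a node, and hence at least a fraction $u$ of its weight. Again the loss is at least $u\Phi/(1+u)$.

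In both cases the new weight is at most $\Phi/(1+u)$. Initially $\Phi\le n(1-u)^{1-w}$, and $\Phi\ge1$ before every query. So if a $q$-th query is made,
$$(1+u)^{q-1}\le n(1-u)^{1-w}.$$
Bernoulli's inequality gives $(1-u)^{-1}\le(1+u)^{1/(1-u)}$ and $2\le(1+u)^{1/u}$. Therefore
$$q\le1+\frac{w-1}{1-u}+\frac{\log_2n}{u}\le\frac w{1-u}+\frac{\log_2n}u.$$
Choosing $u=\sqrt{\log_2n}/(\sqrt w+\sqrt{\log_2n})$ gives the stated bound.

For correctness, consider a marked node in the lowest layer containing one. Its ancestors are marked, so an "unmarked" answer never deletes it. It is therefore deleted by a "marked" answer in its own layer. ∎

### B.2 Proof of Theorem 4.1

**(a)** Take a $k$-shot scheme with gap $\eta$ and fix a level $c$. If $\bar b\le c+\eta$, then $\{\bar\theta\}$ is a pruned space.

Otherwise, let $b\in(c+\eta,\bar b]$ and run the scheme on $G_b$. Call its evaluations $x_1,\dots,x_k$, padding the list if necessary. By (3), it reports $v\ge G_b^\star\ge b$.

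Let $f\in\mathcal F$ have $f^\star\le c$. The function $f\wedge G_b$ belongs to $\mathcal F$ and has optimal value at most $c$. On it, the scheme must report $v\le c+\eta<b$. The two runs therefore differ, which means $f(x_i)<G_b(x_i)$ for some $i$. By (4),
$$\min_{i\in[k]}f(\omega_b(x_i))\le b.$$
The tuple $(\omega_b(x_i))_{i\in[k]}$ does not depend on $f$. Let $b\downarrow c+\eta$ along a sequence on which these tuples converge in $\Theta^k$. Since each $f$ is continuous, the limit is a pruned space for level $c$.

**(b)** Let $n=\lceil1/\eta\rceil$ and take $P_{j\eta}$ as layer $j$, for $j\in[n]$. Call $\theta$ in layer $j$ marked if $f(\theta)\le(j+1)\eta$. One evaluation decides this.

We choose the parent of $\theta$ in layer $j<n$ as follows. If no target marks it, any parent will do. Otherwise $U=U_{\theta,(j+1)\eta}$ exists and has $U^\star\le(j+1)\eta$. So layer $j+1$ contains some $\theta'$ with $U(\theta')\le(j+2)\eta$, and we make it the parent. Every target that marks $\theta$ lies below $U$, and hence marks $\theta'$.

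For the target $f$, put $j^\star=\max\{1,\lceil f^\star/\eta\rceil\}\le n$. Since $f^\star\le j^\star\eta$, layer $j^\star$ contains a marked node. By Lemma 4.1, forest search evaluates an HP with loss at most $(j^\star+1)\eta\le f^\star+2\eta$. Return the best evaluated HP and its loss.

**(c)** Start with $[c_-,c_+]=[0,1]$. Evaluate all of $P_c$ at the midpoint $c$. If some loss is at most $c+\eta$, set $c_+=c$. Otherwise $f^\star>c$, and we set $c_-=c$. After each round, $f^\star\ge c_-$ and the best observed loss is at most $c_++\eta$. After $\lceil\log_2(1/\varepsilon)\rceil$ rounds, $c_+-c_-\le\varepsilon$. ∎

### B.3 Proof of Theorem 4.2

**Lower bound.** Take a $k$-shot scheme with failure probability at most $1/4$, and fix $c$. If $\bar b\le c+\eta$, a unit mass at $\bar\theta$ is feasible.

Otherwise, let $b\in(c+\eta,\bar b]$. Let $\mu_b$ be twice the expected counting measure of the points $\omega_b(x_i)$ when the scheme runs on $G_b$. Then $\mu_b(\Theta)\le2k$.

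Let $f^\star\le c$, and run the scheme on $G_b$ and on $f\wedge G_b$ with the same random bits. Both runs succeed with probability at least $1/2$, and then they differ, as in B.2(a). Hence $\mu_b\{f\le b\}\ge1$.

Let $\mu$ be a weak limit of $\mu_b$ along a sequence $b\downarrow c+\eta$. For each $b'>c+\eta$ the set $\{f\le b'\}$ is closed, so $\mu\{f\le b'\}\ge1$. Letting $b'\downarrow c+\eta$ shows that $\mu$ is feasible. Thus $\Pi^{\rm fr}(\eta)\le2k$.

**Upper bound.** Let $m=\lceil2\Pi^{\rm fr}(\eta)\ln(3/\delta)\rceil$. For each $j\in[n]$, choose a nonzero feasible measure for level $j\eta$ with mass at most $2\Pi^{\rm fr}(\eta)$, and normalize it. For any fixed $g\in\mathcal F$ with $g^\star\le j\eta$, a sample of $m$ independent points misses $\{g\le(j+1)\eta\}$ with probability at most $\delta/3$.

Let layer 1 be such a sample. Given layer $j$, draw a sample for level $(j+1)\eta$ and assign parents from it as in B.2(b). Each node fails to find a parent with probability at most $\delta/3$. By Markov's inequality, more than half of the nodes fail with probability at most $2\delta/3$. Redraw until at most half fail. Layer $j+1$ consists of the accepted sample and a copy of each failed node, which serves as that node's parent.

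Parents of marked nodes are marked. By induction, every layer has at most $2m$ nodes. For a fixed target, the accepted sample of layer $j^\star$ contains no marked node with probability at most $(\delta/3)/(1-2\delta/3)\le\delta$. Outside this event, forest search has gap $2\eta$. It uses at most $4m+2\log_2n$ shots. ∎

### B.4 Proofs of Corollaries 4.1–4.3

*Corollary 4.1.* Theorem 4.1(a) gives $\Pi(\eta)\le k$, and (b) gives the first claim. The portfolio $\bigcup_{j\in[n]}P_{j\eta}$ contains a marked node of layer $j^\star$, so it has gap $2\eta$.

*Corollary 4.2.* For each $j\in[J]$, run forest search for the largest model in the chain with $\Pi(2^{-j})\le k$, if there is one. Evaluate one further arbitrary HP and return the best one seen. This takes $O(J(k+J))$ shots.

The claim is trivial for $\eta>1/2$. Otherwise, take the largest $j\le J$ with $2^{-j}\ge\eta$. By Theorem 4.1(a), $\mathcal F_i$ has $\Pi(2^{-j})\le k$, so it is contained in the model used at step $j$. The gap is at most $2^{1-j}\le\max\{4\eta,2^{1-J}\}$.

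*Corollary 4.3.* Given a $k$-shot scheme, run it for all $2^B$ bit strings, evaluate each output and return the best. This scheme needs no meta-features, so $2^B(k+1)\ge\Pi(\eta)$. For the upper bound, split $\bigcup_jP_{j\eta}$ into $2^B$ nearly equal blocks. Let the bits name a block containing the best HP of this portfolio. ∎

### B.5 Proof of Proposition 4.1

In (a) and (b), an HP is *low* if its loss is below $1$. Constraints saying that one HP being low forces another to be low are preserved by $\wedge$ and $\vee$.

**(a)** Let $\Theta=[k]\times[m]$ and $f(i,j)\in\{3j\eta,1\}$. Require that $(i,j+1)$ is low whenever $(i,j)$ is. For a level $3\eta\le c<1$, the set $[k]\times\{j\}$, with $j\le m$ largest such that $3j\eta\le c$, is a pruned space. Other levels are trivial, so $\Pi(\eta)\le k$.

Consider the target that is low exactly on $\{i\}\times\{j,\dots,m\}$. Its only $2\eta$-optimal HP is $(i,j)$. So a scheme needs $km$ different outputs, and each evaluation has two possible results. A fixed portfolio must contain all $km$ HPs.

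**(b)** Let $m=2^d$ and $c_j=j\eta/m$. There are three kinds of HPs.

- One HP has constant loss $2\eta=c_m+\eta$.
- For $i\in[k]$ and $j\in[m-1]$, a *visible* HP $(i,j)$ of *row* $j$ has loss in $\{c_j+\eta,1\}$.
- For each $j\in[m-1]$ and each sequence $(i_j,\dots,i_{m-1})$ in $[k]$, there are $kd$ *hidden* HPs with loss in $\{c_j,1\}$. If one of them is low, then $(i_l,l)$ is low for all $l\ge j$.

For $c\ge\eta$, the constant HP is a pruned space. For $c\in[c_j,c_{j+1})$ with $j\in[m-1]$, row $j$ is one. No target has $f^\star<c_1$. Thus $\Pi(\eta)\le k$.

An adversary keeps an interval of *open* rows, initially all $2^d-1$. It answers $1$ on hidden HPs. It also answers $1$ on an open row until the last unevaluated HP of that row is requested. At that moment it makes one of two decisions:

- close this row and all lower open rows, with no low HP in them; or
- close this row and all higher open rows, designating one previously unevaluated HP in each as low.

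It takes the option that leaves more rows open, and answers consistently on closed rows. If at least $2^e-1$ rows were open, at least $2^{e-1}-1$ remain.

Each decision requires $k$ evaluations in its own row. So after fewer than $kd$ shots some row is still open. Let $j$ be the highest open row. Two targets agree with all the answers. In the first, the only low HPs are the constant one and the designated ones, and the optimal value is $c_{j+1}+\eta$. In the second, an unevaluated HP of row $j$ and a matching unevaluated hidden HP are also low, and the optimal value is $c_j$. These values differ by $\eta+2^{-d-2}>\eta+\varepsilon$, so (3) fails for one of the two.

**(c)** Take HPs $a_1,\dots,a_d$ and distinct further HPs $\theta_z$ for $z\in\{0,1\}^d$. Define
$$f_z(a_i)=\frac{1+z_i}2,\qquad f_z(\theta_z)=0,\qquad f_z=1\text{ elsewhere}. \tag{6}$$
Close this family under $\vee$. A maximum of two or more distinct $f_z$ equals $1$ outside $a_1,\dots,a_d$. So evaluating the $a_i$, and then the $\theta_z$ that they spell, finds an optimum. A pruned space for level $0$ must contain every $\theta_z$.

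For $\wedge$, let $\Theta$ be the nodes of a complete binary tree of depth $d$. Each leaf defines a loss that is $0$ at the leaf, $1/2$ at its proper ancestors and $1$ elsewhere. Close this family under $\wedge$. Starting at the root, evaluate the left child, and move to it if its loss is below $1$ and to the right child otherwise. This reaches a leaf of loss $0$ and evaluates it within $d+1$ shots. A pruned space for level $0$ must contain every leaf. ∎

## C Technical results for §5

### C.1 Proof of Theorem 5.1

**Lower bound.** Take a scheme with failure probability at most $1/4$ and finite worst-case expected cost $C$. Fix $b\le\bar b$. Let $\nu$ be the expected counting measure of its probes on $G_b$, so that $\int\lambda\,d\nu\le C$.

Let $f^\star<b-\eta$, and put $g=f\wedge G_b\in\mathcal F$. Write $s=s_{b,f}$, $I=\int s^2d\nu$ and $S=\{x\in Q:s(x)=1\}$. Interrupt the scheme just before its first probe in $S$. Let $E$ be the event that it is interrupted or finishes with $v<b$.

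On $G_b$, success implies $v\ge b$. Hence $\Pr_{G_b}(E)\le\frac14+\nu(S)\le\frac14+I$. On $g$, success implies $v\le g^\star+\eta<b$. Hence $\Pr_g(E)\ge\frac34$.

A probe $x\notin S$ has Kullback–Leibler divergence $s(x)^2/2$ between the two targets. This includes the case $\sigma(x)=0$, where the two answers coincide. By the chain rule, the divergence of the interrupted run on $G_b$ from that on $g$ is at most $I/2$. Pinsker's inequality gives
$$\tfrac12-I\le\tfrac12\sqrt I,$$
so $I\ge1/4$. Thus $4\nu$ is feasible in (5), and $\kappa(\eta)\le4C$.

**A test for one level.** Set
$$\delta'=\frac\delta{3R},\qquad r=\ln\frac1{\delta'},\qquad J=\lceil\log_2(2K)\rceil,\qquad H=18\ln\frac{8rK}{\delta'}.$$
Fix $b\le\bar b$ and a feasible $\nu$ with $\int\lambda\,d\nu\le K$. Since $\lambda\ge1$, we have $\nu(Q)\le K$.

For each $j=0,\dots,J$, independently draw a Poisson process of probes with intensity $4r2^{-j}\nu$. For each resulting pair $(x,j)$, probe $x$ exactly $\lceil H2^j\rceil$ times. The pair *passes* if the fraction of answers strictly below $G_b(x)$ is at least $\frac12+\frac162^{-j/2}$.

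The expected number of pairs is at most $8rK$. The expected cost is at most
$$\sum_{j=0}^J4r2^{-j}\cdot K\cdot2H2^j=8rHK(J+1).$$
We claim that the following both hold with probability at least $1-3\delta'$:

(i) every passing pair $(x,j)$ has $f(\omega_b(x))\le b$;

(ii) if $f^\star<b-\eta$, some pair passes.

For (i), suppose $f(x)\ge G_b(x)$. Each answer is then below $G_b(x)$ with probability at most $1/2$. By Hoeffding's inequality, the pair passes with probability at most $e^{-H/18}$. Some such pair passes with probability at most $8rKe^{-H/18}=\delta'$. All other pairs satisfy (i) by (4).

For (ii), write $s=s_{b,f}$. Points with $s^2<2^{-J}$ contribute at most $K2^{-J}\le1/2$ to $\int s^2d\nu\ge1$. At every other point,
$$\sum_{j=0}^J2^{-j}\,\mathbf 1[s^2\ge2^{-j}]\ge s^2/2.$$
Integrating gives $\sum_j2^{-j}\nu\{s^2\ge2^{-j}\}\ge1/4$. So the number of pairs with $s(x)^2\ge2^{-j}$ is Poisson with mean at least $r$, and it is zero with probability at most $\delta'$.

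For such a pair, each answer is below $G_b(x)$ with probability at least $\frac12+\frac13s(x)\ge\frac12+\frac132^{-j/2}$. Here we use that the Gaussian distribution function is concave on $[0,1]$ and exceeds $5/6$ at $1$. By Hoeffding's inequality, the first such pair fails with probability at most $e^{-H/18}\le\delta'$. This proves the claim.

**Bisection.** Start with $[b_-,b_+]=[0,\bar b]$ and $\hat\theta=\bar\theta$. Run the test at the midpoint $b$. If a pair $(x,j)$ passes, set $b_+=b$ and $\hat\theta=\omega_b(x)$. Otherwise set $b_-=b$. After $R$ rounds, return $\hat\theta$ and $v=b_+$.

With probability at least $1-\delta$, properties (i) and (ii) hold in every round. Then $f(\hat\theta)\le b_+$ and $f^\star\ge b_--\eta$ throughout. At the end, $v\le b_-+\varepsilon\le f^\star+\eta+\varepsilon$. The expected cost is at most $8rHK(J+1)R$, which has the stated order. ∎

### C.2 Proof of Proposition 5.1

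To compute $U_{\theta,c}$, start from the largest grid function $\phi$ with $\phi(\theta)\le c$. While $\phi(x)\notin A(x)$ or $\phi(x)>\psi_{x,x'}(\phi(x'))$ for some constraint, lower $\phi(x)$ by one grid step. By monotonicity of $\psi_{x,x'}$, each step keeps $\phi$ above every $f\in\mathcal F$ with $f(\theta)\le c$. So the procedure either ends at $U_{\theta,c}$, or leaves the grid and shows that no such $f$ exists. Starting without the restriction at $\theta$ gives $\bar f$.

To compute $G_b$, start from the smallest grid function that is at least $b$ on $\Theta$. Raise $\phi(x)$ when the first kind of constraint fails, and raise $\phi(x')$ when the second kind fails. Each step keeps $\phi\le G_b$. Both procedures take at most $|X|$ times the grid size steps.

Every $f$ with $f^\star\le c$ lies below some $U_{\theta,c}$. Raising $f$ only shrinks its sublevel sets and its signal. So each program needs only the constraints for the at most $|\Theta|$ functions $U_{\theta,c}$. In (5), $c$ is the largest grid value below $b-\eta$.

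Finally, only grid levels need to be considered. Rounding $c$ down to the grid in $\Pi^{\rm fr}$, or $b$ up to the grid in (5), can only tighten the constraints. ∎

## D Technical results for §6

### D.1 Proof of Theorem 6.1

Almost surely, all sources lie in the unknown model $\mathcal F$. By Theorem 4.1(a), $\mathcal F$ has a pruned space $P_{j\eta}$ with at most $k$ HPs.

This set covers $\Theta$ at level $j$. Indeed, fix $\theta$. If no source has $f_t(\theta)\le j\eta$, every HP covers $\theta$. Otherwise, the maximum of those sources lies in $\mathcal F$ and has optimal value at most $j\eta$. It is therefore at most $(j+1)\eta$ at some HP of $P_{j\eta}$, which covers $\theta$.

So smallest covers have at most $k$ HPs. The greedy cover of an $N$-element set is within a factor $1+\ln N$ of the smallest (Chvátal, 1979). All layers thus have at most $w$ nodes, and Lemma 4.1 bounds the number of shots on any target.

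For each source $f_t$, parents of marked nodes are marked by construction. The HP covering a minimizer of $f_t$ at level $j^\star=\max\{1,\lceil f_t^\star/\eta\rceil\}$ is marked. As in B.2(b), the learned scheme has gap $2\eta$ on every source.

With ties broken in a fixed way, the scheme is determined by its forest. Each layer is described by at most $w$ pairs consisting of an HP and its parent. So there are at most $(N+1)^{2nw}$ possible schemes. A scheme that fails on a random task with probability above $\delta$ succeeds on all $T$ sources with probability at most $e^{-\delta T}$. By a union bound, the learned scheme is of this kind with probability at most $(N+1)^{2nw}e^{-\delta T}\le\delta$. The total failure probability is at most $2\delta$. ∎

### D.2 Proof of Proposition 6.1

Let $M=2^d$. Use the tasks (6), with $z\mapsto\theta_z$ a uniformly random injection into the $4M$ HPs other than $a_1,\dots,a_d$. Every such family is solvable with $d+1$ shots.

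With probability at least $1/2$, the target's index $z$ does not occur among the sources. Condition on the sources, on such a $z$ and on the learner's random bits. Then $\theta_z$ is uniform over at least $7M/2$ HPs. Until $\theta_z$ is evaluated, the answers do not depend on its location. So the $M$ shots and the final output include $\theta_z$ with probability at most $(M+1)/(7M/2)\le1/2$.

Every other HP is at least $1/2$-suboptimal. The learner therefore fails with probability at least $1/4$ on average over injections, and hence for some fixed injection. ∎
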